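# Regression Discontinuity under Nonclassical Gaussian Measurement Error: Identification and Minimax Inference without Auxiliary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sharp regression discontinuity design in which treatment records the true cutoff side. The score is reported once, with a nondifferential error whose bias and variance are unknown functions of the true score. For conditionally Gaussian errors, we prove that the cutoff effect is point identified if the mean report is strictly increasing, has positive slope at the cutoff, and the model is smooth with positive score density near the cutoff. The variance is unrestricted elsewhere, and the regression function itself need not be identified. Identification persists if the error also contains an independent component with an arbitrary law, and a smoothly rescaled component from a nonparametric class that includes the Laplace, gamma, and lognormal laws.

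We then consider a conditionally Gaussian benchmark with bounded score support, bounded positive density, binary outcomes, and β-Hölder means, $0<\beta\le1$. The mean report is bi-Lipschitz, and the variance is at most $\sigma^2$ with bounded second derivative. Uniformly over $n\ge2$ and $\sigma\in[0,1]$, minimax absolute error and minimax honest interval length have order $n^{-\beta/(2\beta+1)}$ when $\sigma\le n^{-1/(2\beta+1)}$, and order $\sigma^\beta\{1+\log(n\sigma^{2\beta+1})\}^{-\beta/2}$ otherwise. The lower bound holds even for a known variance function, and for every positive bound on its second derivative.

## 1 Introduction

This paper shows that a latent-cutoff treatment effect can be recovered when the bias and variance of the measurement error depend on the true score in unknown ways. The data are an outcome, the recorded assignment, and one noisy report of the score. No validation sample, instrument, or repeated measurement is used.

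Our starting point is the manuscript [S]. It assumes an independent Gaussian error with known variance and finds the minimax rate for the cutoff effect. At a fixed noise level that rate is $(\log\log n/\log n)^{2\beta}$, well below the usual Gaussian deconvolution rate $(\log n)^{-\beta/2}$. The gain uses bounded support and the fact that recorded assignment makes the cutoff an endpoint of each arm.

The motivating application is eligibility determined by income, where these error assumptions are doubtful. Survey errors are typically related to the true value [Bound, Brown and Mathiowetz, 2001], and their law is seldom known. We therefore ask what the endpoint structure delivers when the report $W$ satisfies

$$W\mid X=x\ \sim\ N\{m(x),v(x)\},\qquad m,\ v\ \text{unknown}. \tag{1}$$

Our first result is identification. Suppose that the error is nondifferential, $m$ is strictly increasing with $m'(0)>0$, and the model is smooth with positive score density near the cutoff. If $v$ is bounded, Theorem 1 gives the treated cutoff mean as

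$$\mu_1(0)=\lim_{r\to\infty}\frac{\mathbb E[DY e^{(-1+i)rW}]}{\mathbb E[De^{(-1+i)rW}]} .$$

Reflection gives the untreated mean. Read through analytic continuation, the formula also covers unbounded $v$ and the non-Gaussian errors of Proposition 1. The researcher need not know which of these models generated the data.

This conclusion cannot be reached by first recovering the latent law. Proposition 3 gives two laws with the same smooth variance function and the same observed distribution whose regression functions differ near the cutoff.

Our second result is the minimax rate. We keep the latent-law restrictions of [S] and replace its error model by (1), with $m$ bi-Lipschitz, $0\le v\le\sigma^2$, and $|v''|\le\kappa$. For each $\kappa>0$, Theorem 2 determines the order of minimax risk and honest interval length, uniformly in $n$ and $\sigma$. At fixed $\sigma>0$ this order is $(\log n)^{-\beta/2}$.

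The rate has two consequences. In the worst case over this class, ignorance of $m$ and $v$ costs only a constant factor. The faster rate of [S], however, is lost under arbitrarily small positive curvature bounds, and the worst-case coverage of intervals that short tends to zero (Corollary 1).

Section 2 discusses related work and Section 3 sets out the model. Sections 4 and 5 state the results, and Section 6 discusses their scope. Appendices A and B develop the tools for the upper and lower bounds. Appendix C proves the main results.

## 2 Related work

### 2.1 Identification at a latent cutoff

Pei and Shen [2017] give the closest identification results. They use the same observed variables and assume that the error is independent of the score. With a continuous score, they identify the effect under normal errors, by a tail argument, or with a known error variance. Their discrete analysis removes the error law by dividing two generating functions, and we remove the independent error component in the same way.

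Other results allow nonclassical error but use additional information or change the target. Davezies and Le Barbanchon [2017] use a sample of treated units whose true scores are observed. Battistin et al. [2009] require a positive fraction of exact reports. Yanagi [2015] identifies a weighted average effect, and Dong and Kolesár [2023] identify the effect at the cutoff of the observed score. For general regression with nonclassical error, Hu and Schennach [2008] use an instrument and an injective measurement operator. We know of no earlier result that identifies the latent-cutoff effect from $(W,D,Y)$ alone under (1) with an unknown, possibly nonmonotone variance function.

### 2.2 Gaussian location–scale mixtures

Under (1), each arm is a Gaussian location–scale mixture. Ritov [2024], Le et al. [2026], and Nguyen and Nguyen [2026] study identifiability of the whole mixing measure. The latter two papers trace its failure to the heat equation, a connection that we also use. Bruni and Koch [1985] state a uniqueness theorem for continuous mixtures with unknown mean and variance functions. We do not use that theorem, since Proposition 3 shows that the mixing law is not unique on our class. Our positive results concern one ratio of boundary values.

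### 2.3 Rates and proof techniques

Fan and Truong [1993] obtain the rate $(\log n)^{-\beta/2}$ for regression with known Gaussian error. The benchmark, the decision criteria, the ratio of marked to unmarked averages, and the goal of uniformity in $\sigma$ come from [S]. Honest inference is understood as in Armstrong and Kolesár [2018]. Analytic continuation from low frequencies appears in Meister [2007] and Gassiat, Le Corff and Lehéricy [2022].

Our lower bound combines three classical tools at many scales. They are the sideways power series for the heat equation, as used by Laroche, Martin and Rouchon [2000]; the sweeping of mass onto a space–time barrier [Root, 1969]; and the Ornstein–Uhlenbeck change of variables for square-root boundaries [Breiman, 1967].

## 3 Experiment, assumptions, and decision criteria

The letters $c,C$ denote positive constants that may change between displays.

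### 3.1 Latent and observed experiments

A latent law $P$ is a joint law of a score $X$, potential outcomes $Y^0,Y^1$, and a report $W$. Put

$$D=1\{X\ge0\},\qquad Y=Y^D,\qquad \mu_d(x)=\mathbb E[Y^d\mid X=x],\qquad \theta(P)=\mu_1(0)-\mu_0(0).$$

We observe $n$ independent copies of $(W,D,Y)$. The reflection $(X,W)\mapsto(-X,-W)$ exchanges the arms. We state conditions and constructions for the treated arm and apply them to the other arm after reflection. Conditions on $x$ are required only on the support of $X$.

### 3.2 The identification class

Write

$$\omega=-1+i,\qquad \Sigma=\{z\in\mathbb C:\ \pi/2\le\arg z\le3\pi/4\}\cup\{0\}.$$

**Assumption 1 (Nondifferential error and local regularity).** We have $\mathbb E|Y|<\infty$ and $\mathbb E[Y\mid X,W]=\mathbb E[Y\mid X]$. For some $\delta>0$, the score has a Lipschitz density $f$ on $[0,\delta]$ with $f(0)>0$, and $\mu_1$ is Lipschitz on $[0,\delta]$.

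**Assumption 2 (Sectorial measurement kernel).** There are a characteristic function $\chi$ and a measurable function $K$ such that

$$\mathbb E[e^{i\xi W}\mid X=x]=\chi(\xi)K(i\xi,x),\qquad \xi\ge0,\ x\ge0 .$$

Each $K(\cdot,x)$ is continuous on $\Sigma$ and analytic in its interior. On bounded subsets of $\Sigma$, $K$ is bounded uniformly in $x$. For $z=\omega r$ and all large $r$,

$$K(z,x)=\exp\{z\,m(x)+z^2v(x)/2+\rho_r(x)\}.$$

Here $v$ is real, $m$ and $\rho_r$ may be complex, all three are $C^2$ on $[0,\delta]$, and:

- **(Separation.)** For some $c>0$ and all $x\ge0$, $\operatorname{Re}\{\omega(m(x)-m(0))\}\le-c\min(x,\delta)$.
- **(Remainder.)** We have $\sup_{x\ge0}\operatorname{Re}\{\rho_r(x)-\rho_r(0)\}=o(r)$. Uniformly on $[0,\delta]$, $\rho_r'=o(r)$ and $\rho_r''=O(r^2)$.
- **(Nondegeneracy.)** Either $m'(0)$ is real or $v''(0)=0$.

Let $\mathcal S$ be the class of laws satisfying both assumptions in both arms. All the objects in these assumptions are unknown, and they may differ between arms.

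The next result gives concrete members. A *generalized gamma convolution* is a weak limit of sums of independent gamma variables. This nonparametric class contains the gamma, lognormal, inverse Gaussian, and Lomax laws [Bondesson, 1992]. Call a function *regularly increasing* if it is strictly increasing and has a positive derivative at zero.

**Proposition 1 (Location–scale errors).** *Let*

$$W=m(X)+\sqrt{v(X)}\,Z+s(X)E+\eta ,$$

*where $Z\sim N(0,1)$, $E$, $\eta$, and $(X,Y^0,Y^1)$ are mutually independent and $\eta$ has any law. Suppose that $m,v,s$ are $C^2$ near zero, $v\ge0$, and $s$ lies between two positive constants. Assumption 2 holds in both arms in each of the following cases.*

*(a) The function $m$ is regularly increasing, and $E$ is a difference of two independent generalized gamma convolutions with left endpoint zero. This includes $E=0$ and Laplace $E$.*

*(b) We have $v\equiv0$, both $m+as$ and $m-as$ are regularly increasing, and either $E$ is standard logistic and $a=\pi$, or $E$ is Student with $p$ degrees of freedom and $a=\sqrt p$.*

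### 3.3 Benchmark and decision criteria

Fix $\beta\in(0,1]$, $M\ge1$, and $\kappa>0$.

**Definition 1 (Heteroscedastic benchmark).** For $\sigma\in[0,1]$, the class $\mathcal H(\sigma)$ consists of the laws with the following properties.

- **(Score.)** The score has support $[-1,1]$ and a continuous density with values in $[1/4,3/4]$.
- **(Outcomes.)** Each $Y^d$ is binary, $\mu_d$ takes values in $[1/4,3/4]$, and $|\mu_d(x)-\mu_d(x')|\le2|x-x'|^\beta$.
- **(Report.)** Given $(X,Y^0,Y^1)$, the report has law $N\{m(X),v(X)\}$.
- **(Bias.)** All difference quotients of $m$ lie in $[1/M,M]$. The value $m(0)$ is unrestricted.
- **(Variance.)** We have $0\le v\le\sigma^2$, and $v$ has a $\kappa$-Lipschitz derivative.

The benchmark of [S] is the subclass with $m(x)=x$ and $v\equiv\sigma^2$. The class $\mathcal H(\sigma)$ permits rougher $f$, $\mu_d$, $m$, and $v$ than $\mathcal S$ does.

An interval procedure is *honest* if it covers $\theta(P)$ with probability at least $0.9$ for every $P\in\mathcal H(\sigma)$. Define

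$$\mathcal R(n,\sigma)=\inf_{\hat\theta}\sup_{P\in\mathcal H(\sigma)}\mathbb E_P|\hat\theta-\theta(P)|,\qquad
\mathcal L(n,\sigma)=\inf_{I\ \text{honest}}\ \sup_{P\in\mathcal H(\sigma)}\mathbb E_P\operatorname{length}(I).$$

The infima range over all measurable procedures, including randomized ones.

## 4 Identification and observable estimation

For small $\xi\ge0$, the observed law determines

$$H(i\xi)=\frac{\mathbb E[DYe^{i\xi W}]}{\mathbb E[De^{i\xi W}]} .$$

**Theorem 1 (Identification by diagonal tilting).** *Let $P\in\mathcal S$. Then $H$ has a unique meromorphic continuation to the interior of $\Sigma$. For large $r$ it has a boundary value at $\omega r$, and*

$$H(\omega r)=\mu_1(0)+O(1/r).$$

*Consequently, two laws in $\mathcal S$ with the same distribution of $(W,D,Y)$ have the same cutoff effect.*

*If $\mathbb E[(1+|Y|)De^{-rW}]<\infty$ for all $r>0$, then for large $r$ we have $H(\omega r)=\mathbb E[DYe^{\omega rW}]/\mathbb E[De^{\omega rW}]$ whenever the denominator is nonzero.*

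Under (1), tilting by $e^{zW}$ gives score $x$ the weight $\exp\{zm(x)+z^2v(x)/2\}$. For large real $z$, the variance term dominates and favors the noisiest units. For imaginary $z$, the modulus is largest for the least noisy units. On the ray $z=\omega r$, the square $z^2$ is purely imaginary. The modulus is then $e^{-rm(x)}$, which peaks at the cutoff whatever $v$ may be. The proof shows that the remaining oscillation cannot cancel the contribution of the cutoff.

The formula has a direct sample version. Put

$$\hat A(z)=\frac1n\sum_{j=1}^nD_jY_je^{zW_j},\qquad \hat B(z)=\frac1n\sum_{j=1}^nD_je^{zW_j}.$$

**Proposition 2 (Tilted sample mean).** *There is an absolute constant $c_*>0$ with the following property. Let $P\in\mathcal S$, let $Y$ be bounded, and suppose that $\mathbb Ee^{tW}\le C_Pe^{\tau^2t^2}$ for all real $t$, where $\tau>0$ is known. Put $r_n=c_*\sqrt{\log n}/\tau$, and let $\hat r$ maximize $|\hat B(\omega r)|$ over $[r_n,2r_n]$. Then*

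$$\operatorname{Re}\{\hat A(\omega\hat r)/\hat B(\omega\hat r)\}=\mu_1(0)+O_P\{(\log n)^{-1/2}\}.$$

Identification does not extend from the cutoff to a neighborhood of it.

**Proposition 3 (The regression function is not identified).** *For every $\sigma\in(0,1]$ and $\delta>0$, there are two laws in $\mathcal S\cap\mathcal H(\sigma)$ with the same observed distribution whose functions $\mu_1$ differ somewhere in $(0,\delta)$. Both have uniform $X$, $m(x)=x$, and the same smooth positive $v$.*

## 5 Uniform minimax rates across noise scales

Proposition 2 concerns one fixed smooth law. Over the whole benchmark, the denominator at a single frequency need not be bounded away from zero. We therefore fit a band of frequencies on the same ray.

**Definition 2 (Resolution).** Put $\nu=2\beta+1$ and $h_0=n^{-1/\nu}$, and let

$$h_\dagger(n,\sigma)=\begin{cases}h_0,&\sigma\le h_0,\\[2pt] \sigma\{1+\log(n\sigma^\nu)\}^{-1/2},&\sigma>h_0.\end{cases}$$

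For $Q\in\mathcal H(\sigma)$, write

$$A_Q(z)=\mathbb E_Q[DYe^{zW}],\qquad B_Q(z)=\mathbb E_Q[De^{zW}],\qquad a_Q=m_Q(0).$$

Let $\Lambda\ge2$ be the constant fixed after Lemma 2; it depends only on $(M,\kappa)$. Given $h>0$, define

$$\|F\|_a^2=\int_{\Lambda^{-3}}^{\Lambda}\big|e^{ar/h}F(\omega r/h)\big|^2\,dr .$$

This norm increases with $a$.

**Algorithm 1 (Fitting on the ray).**

1. Put $h=2\Lambda h_\dagger$. If $\Lambda^2h>1$, output $\hat\theta=0$.
2. Otherwise define $d_n(Q)=\|\hat A-A_Q\|_{a_Q}+\|\hat B-B_Q\|_{a_Q}$. Choose $\hat Q\in\mathcal H(\sigma)$ with $d_n(\hat Q)\le\inf_Qd_n(Q)+\sqrt{h/n}$.
3. Let $\hat\mu_1$ be the treated cutoff mean of $\hat Q$. Obtain $\hat\mu_0$ by reflection and output $\hat\theta=\hat\mu_1-\hat\mu_0$.

For a measurable choice, take the first qualifying member of a fixed sequence of laws whose triples $(a_Q,A_Q,B_Q)$ are dense among all such triples in $\mathbb R\times L^2\times L^2$.

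**Theorem 2 (Uniform frontier under unknown bias and variance).** *There are constants $c,C_*>0$, depending only on $(\beta,M,\kappa)$, such that for all $n\ge2$ and $\sigma\in[0,1]$,*

$$c\,h_\dagger^\beta\le\mathcal R(n,\sigma)\le\sup_{P\in\mathcal H(\sigma)}\mathbb E_P|\hat\theta-\theta(P)|\le C_*h_\dagger^\beta,
\qquad c\,h_\dagger^\beta\le\mathcal L(n,\sigma)\le20C_*h_\dagger^\beta .$$

*The interval $\hat\theta\pm10C_*h_\dagger^\beta$ is honest. Both lower bounds hold on a subclass in which $X$ is uniform, $m(x)=x$, and $v$ is one known smooth function, which may depend on $(n,\sigma)$.*

The following table compares the resulting orders with those of [S, Theorem 2].

| Noise level | Known constant variance [S] | Unknown $m$ and $v$ |
|---|---|---|
| $\sigma\le n^{-1/\nu}$ | $n^{-\beta/\nu}$ | $n^{-\beta/\nu}$ |
| $\sigma=n^{-a}$, $0<a<1/\nu$ | $\sigma^\beta(\log n)^{-3\beta/2}$ | $\sigma^\beta(\log n)^{-\beta/2}$ |
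| Fixed $\sigma>0$ | $(\log\log n/\log n)^{2\beta}$ | $(\log n)^{-\beta/2}$ |

**Corollary 1 (Shorter intervals lose coverage).** *Fix $\sigma\in(0,1]$ and $\kappa>0$. If the worst expected length of $I_n$ over $\mathcal H(\sigma)$ is $o\{(\log n)^{-\beta/2}\}$, then*

$$\inf_{P\in\mathcal H(\sigma)}\Pr\nolimits_P\{\theta(P)\in I_n\}\to0 .$$

The corollary applies to the interval of [S] calibrated at any fixed noise level, since its length is $O\{(\log\log n/\log n)^{2\beta}\}$ on every sample.

## 6 Interpretation and extensions

### 6.1 What recorded assignment provides

With a known constant variance, [S] uses the endpoint structure to improve resolution. Our results use it to dispense with calibration. At fixed noise, the Fan–Truong order for known Gaussian error remains attainable at the cutoff although two functions in the measurement equation are unknown.

The proofs of identification and of the upper bound treat the arms separately. They therefore allow the score density, the reporting bias, and the error variance to jump at the cutoff, as may happen if treatment changes reporting behavior. If eligibility is recorded and take-up is imperfect, Theorem 1 can be applied separately to the outcome and to take-up, provided that each satisfies Assumption 1. This identifies both jumps in the fuzzy-design ratio of Hahn, Todd and van der Klaauw [2001].

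### 6.2 Limitations and future work

Theorem 1 does not cover every nondifferential error. For example, it does not cover a symmetric stable error of index in $(1,2)$ with varying scale. The matching rates concern conditionally Gaussian errors and $\beta\le1$. Their constants depend on $\kappa$, and we do not determine the transition to the rate of [S] as $\kappa\to0$.

Algorithm 1 uses the bounds $(\beta,M,\kappa,\sigma)$. We claim neither that it is computationally efficient nor that its constants are small. Unlike those of [S], the proofs below have not been machine-checked.

# Appendices

## A Test functions and stability on the ray

Let $\mathcal K$ be the set of real functions $k(t)=\int\tilde k(\tau)e^{i\tau t}d\tau$ with $\tilde k\in C_c^\infty(\mathbb R\setminus\{0\})$. Define

$$\zeta(\tau)=-(1+i\operatorname{sgn}\tau)\sqrt{|\tau|},\qquad u_k(y,t)=\int\tilde k(\tau)e^{\zeta(\tau)y+i\tau t}\,d\tau .$$

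Then $\zeta^2/2=i\tau$, and $\zeta$ equals $\omega\sqrt{|\tau|}$ or its conjugate. Also $u_k(0,\cdot)=k$. For $Z\sim N(0,1)$ and $y\ge0$, Lévy's formula $\mathbb Ee^{-sy^2/Z^2}=e^{-y\sqrt{2s}}$, valid for $\operatorname{Re}s\ge0$, gives

$$u_k(y,t)=\mathbb E\,k(t-y^2/Z^2). \tag{2}$$

Call $\Lambda\ge2$ *admissible* for $k$ if $2/\Lambda\le\sqrt{|\tau|}\le\Lambda/2$ on the support of $\tilde k$.

For $P\in\mathcal H(\sigma)$, $0<h\le1$, and $0\le x\le1/h$, put

$$y(x)=\frac{m(hx)-m(0)}h,\qquad t(x)=\frac{v(hx)-v(0)}{h^2},\qquad b=\frac{v'(0)}h,\qquad \ell=\frac1{1+|b|}.$$

Definition 1 implies

$$x/M\le y(x)\le Mx,\qquad |t(x)-bx|\le\kappa x^2. \tag{3}$$

The next two lemmas show that $\ell$ measures both the absolute mass of a test function and the signal that a suitable one detects. Their constants do not depend on $P$, $h$, or $\sigma$.

**Lemma 1 (Envelope).** *Let $\Lambda$ be admissible for $k\in\mathcal K$. For all $\delta\ge0$ and $t_0\in\mathbb R$,*

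$$\int_0^{1/h}(1+x)\,|u_k(y(x)+\delta,\,t(x)-t_0)|\,dx\le Ce^{-\delta/\Lambda}\ell,$$

$$\int_0^{1/h}(1+x)\,|u_k(y(x)-\delta,\,t(x)-t_0)|\,dx\le Ce^{\Lambda\delta}\ell .$$

*Proof.* Two integrations by parts in $\tau$ give

$$(1+t^2)|u_k(y,t)|\le C(1+y^2)\max_{\tau\in\operatorname{supp}\tilde k}e^{-y\sqrt{|\tau|}}\le\begin{cases}Ce^{-y/\Lambda},&y\ge0,\\ Ce^{\Lambda|y|},&y<0.\end{cases} \tag{4}$$

By (3) and the inequality $1+(p+q)^2\le2(1+p^2)(1+q^2)$,

$$\frac1{1+(t(x)-t_0)^2}\le\frac{2(1+\kappa^2x^4)}{1+(bx-t_0)^2}. \tag{5}$$

After extracting $e^{-\delta/\Lambda}$ or $e^{\Lambda\delta}$, each integrand is therefore at most $w(x)/\{1+(bx-t_0)^2\}$, where $w(x)=C(1+x)^5e^{-x/(M\Lambda)}$. Since $w$ is bounded and integrable, the integral is at most $C\min(1,1/|b|)\le2C\ell$. ∎

**Lemma 2 (Detection).** *There are $k_1,k_2,k_3\in\mathcal K$ and $c>0$, depending only on $(M,\kappa)$, such that*

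$$\max_{j\le3}\Big|\int_0^{1/h}u_{k_j}(y(x),t(x))\,f(hx)\,dx\Big|\ge c\,\ell .$$

*Proof.* Denote the integral by $J(k_j)$.

1. **A nearly positive kernel.** The restrictions of $\mathcal K$ are dense in $L^1[0,\infty)$. Indeed, a bounded function supported on $[0,\infty)$ that annihilates $\mathcal K$ has Fourier transform supported at the origin. It is then a polynomial, and hence zero. Choose $k_1\in\mathcal K$ with $\int_0^\infty|k_1(s)-e^{-s}|\,ds\le1/12$, and put $k_2(s)=k_1(-s)$.

2. **Large slopes.** For $b>0$, substitute $s=bx$:
$$bJ(k_1)=\int_0^{b/h}u_{k_1}\{y(s/b),t(s/b)\}f(hs/b)\,ds .$$
Let $e_b(s)$ be the supremum of $|u_{k_1}(y,t)-k_1(s)|$ over $s/(Mb)\le y\le Ms/b$ and $|t-s|\le\kappa s^2/b^2$. By continuity, $e_b(s)\to0$ as $b\to\infty$. The bounds used in (4) and (5) give $e_b(s)\le C/(1+s^2)$, so $\int_0^\infty e_b\to0$. Since $1/4\le f\le3/4$,
$$bJ(k_1)\ge\tfrac14(1-e^{-b})-\tfrac1{16}-\int_0^\infty e_b\ge\tfrac18$$
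for $b\ge b_0(M,\kappa)$. The same argument with $k_2$ covers $b\le-b_0$.

3. **Bounded slopes.** Suppose $|b|\le b_0$. Choose a strictly positive Schwartz function $\varphi$ with compactly supported Fourier transform. One example is the square of a real band-limited Schwartz function convolved with a Gaussian. Choose a real Schwartz function $g$ whose Fourier transform equals one near zero. For $R\ge1$, put
$$\varphi_R=\varphi*\{R^{-1}g(\cdot/R)\},\qquad k_3=\varphi-\varphi_R\in\mathcal K .$$
Then $\|\varphi_R\|_1\le C$ and $\|\varphi_R\|_\infty\le C/R$. The density of $y^2/Z^2$ is at most $C/y^2$, so
$$|\mathbb E\,\varphi_R(t-y^2/Z^2)|\le C\min(R^{-1},y^{-2}).$$
The function $\mathbb E\,\varphi(t-y^2/Z^2)$ is positive and continuous. By (3), its values along $(y(x),t(x))$ are bounded below on $0\le x\le1$. Formula (2) now gives
$$J(k_3)\ge c-C\int_0^\infty\min(R^{-1},M^2x^{-2})\,dx\ge c-CR^{-1/2}.$$
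Fixing $R$ large completes the proof. ∎

Fix $\Lambda$ admissible for all three kernels.

**Lemma 3 (Stability).** *Let $h\le\Lambda^{-2}$. Let $P,Q\in\mathcal H(\sigma)$ have treated cutoff means $\mu_P,\mu_Q$, and put $a=\min(a_P,a_Q)$. Then*

$$|\mu_P-\mu_Q|\le Ch^\beta+C(1+\sigma/h)\,\mathsf e,\qquad \mathsf e=h^{-1}\{\|A_P-A_Q\|_a+\|B_P-B_Q\|_a\}.$$

*Proof.* Assume $a=a_P$ and put $\delta=(a_Q-a_P)/h\ge0$. Let $\ell_P,\ell_Q$ be the values of $\ell$ at scale $h$. Their values at scale $\Lambda^2h$ are larger by a factor between $1$ and $\Lambda^2$.

1. **Observable functionals.** Given a scale $h'$, a reference law $R$, and a kernel $k$, define
$$T(F)=\frac1{h'}\int\tilde k(\tau)\,e^{-za_R-z^2v_R(0)/2}F(z)\,d\tau,\qquad z=\zeta(\tau)/h' .$$
For any benchmark law $P'$, the Gaussian moment generating function gives
$$T(B_{P'})=\int_0^{1/h'}u_k\Big(y(x)+\frac{a_{P'}-a_R}{h'},\ t(x)-t_0\Big)f(h'x)\,dx .$$
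Here $y,t,f$ belong to $P'$ at scale $h'$, and $t_0=\{v_R(0)-v_{P'}(0)\}/h'^2$. The formula for $T(A_{P'})$ has the additional factor $\mu_1(h'x)$. To bound $T$ by $\|\cdot\|_a$, we use Cauchy–Schwarz, $|e^{-z^2v_R(0)/2}|=1$, and $F(\bar z)=\overline{F(z)}$.

2. **Coarse scale.** Take $h'=\Lambda^2h$, $R=Q$, and the kernel that Lemma 2 provides for $Q$. This functional involves only $r\in[2\Lambda^{-3},1/(2\Lambda)]$, so $|T(B_P-B_Q)|\le Ce^{\delta/\Lambda}\mathsf e$. Lemma 1 with shift $-\delta/\Lambda^2$ gives $|T(B_P)|\le Ce^{\delta/\Lambda}\ell_P$. Since $|T(B_Q)|\ge c\ell_Q$,
$$e^{-\delta/\Lambda}\ell_Q\le C(\ell_P+\mathsf e). \tag{6}$$

3. **Fine scale.** Take $h'=h$, $R=P$, and the kernel that Lemma 2 provides for $P$. Then
$$|T(B_P)|\ge c\ell_P,\qquad |T(A_P-A_Q)|+|T(B_P-B_Q)|\le C\mathsf e .$$
Both laws satisfy $|\mu_1(hx)-\mu_1(0)|\le2h^\beta(1+x)$. Lemma 1 and (6) yield
$$|T(A_P-\mu_PB_P)|\le Ch^\beta\ell_P,\qquad |T(A_Q-\mu_QB_Q)|\le Ch^\beta e^{-\delta/\Lambda}\ell_Q\le Ch^\beta(\ell_P+\mathsf e).$$
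Apply $T$ to the identity
$$(\mu_Q-\mu_P)B_P=(A_P-\mu_PB_P)-(A_Q-\mu_QB_Q)-(A_P-A_Q)+\mu_Q(B_P-B_Q).$$
This gives $|\mu_P-\mu_Q|\le Ch^\beta+C\mathsf e/\ell_P$.

4. **Slope bound.** Taylor's formula at $x=\sigma$ and $0\le v\le\sigma^2$ give $|v'(0)|\le(1+\kappa)\sigma$. This also holds at $\sigma=0$, where $v\equiv0$. Hence $1/\ell_P\le C(1+\sigma/h)$. ∎

## B Lower bounds for the observed experiment

Regard the variance as a time coordinate, and put $e_z(x,t)=e^{zx+z^2t/2}$. These functions solve the heat equation $u_t=u_{xx}/2$. Two compactly supported signed mixing measures with the same integrals against every $e_z$ produce the same Gaussian mixture.

We construct a variance graph with valleys at many scales. Perturbations placed on the valleys will cancel a perturbation at the cutoff. Constants in this appendix depend only on $\kappa$.

### B.1 Moving mass onto a variance graph

Put $x_1=5/4$ and $x_2=7/4$. Choose a function in $C_c^\infty((1,2))$ equal to $(x-x_j)^2-1/200$ on $|x-x_j|\le1/10$, for $j=1,2$. Let $\gamma$ be $\alpha$ times this function, with $\alpha>0$ so small that $|\gamma|\le1$ and $|\gamma''|\le\kappa$. With $\varrho=\alpha/200$, each valley

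$$V_j=\{(x,t):\ \alpha(x-x_j)^2<t+\varrho<2\varrho\}$$

has its lower boundary on the graph of $\gamma$.

Let $\mathcal G$ consist of the real smooth functions supported in $[-\varrho/2,\varrho/2]$ with

$$\|g\|_*=\sum_{p\ge0}\frac{16^p\|g^{(p)}\|_\infty}{(2p)!}<\infty .$$

Leibniz's rule and $\binom pl\le\binom{2p}{2l}$ show that this norm is submultiplicative. It is finite for Gevrey functions of order $3/2$, meaning those with $\|g^{(p)}\|_\infty\le C^{p+1}(p!)^{3/2}$. Cutoff functions of this class exist on every interval.

**Lemma 4 (Transport).** *For $g\in\mathcal G$ and a measure $\pi$ on $[0,1]$ of mass at most one, there is a Lipschitz function $G$ supported in $[1,2]$ such that $\|G\|_\infty+\operatorname{Lip}(G)\le C\|g\|_*$ and*

$$\int G(x)\,e_z(x,\gamma(x))\,dx=\iint e_z(x,t)\,\pi(dx)\,g(t)\,dt\qquad(z\in\mathbb C).$$

*There is also a nonzero Lipschitz function $G$ supported in $[1,2]$ for which the left side vanishes identically.*

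*Proof.* Let $\mathcal D=\partial_t+\frac12\partial_x^2$. If $U$ has compact support and $u$ solves the heat equation near that support, then $\langle\mathcal DU,u\rangle=0$.

1. **Moving the source into a valley.** For $x\le2$, define
$$U_0(x,t)=2\sum_{p\ge0}(-2)^pg^{(p)}(t)\int\frac{(x-x')_+^{2p+1}}{(2p+1)!}\,\pi(dx').$$
Since $\|g^{(p)}\|_\infty\le16^{-p}(2p)!\|g\|_*$, the series converges geometrically. On $1<x<2$ the same holds for each derivative, which is bounded by a constant times $\|g\|_*$. Termwise differentiation gives $\mathcal DU_0=\pi\otimes g$ in the sense of distributions.

   Let $\phi(x)$ be smooth, equal to one for $x\le x_j-1/40$ and zero for $x\ge x_j+1/40$. Then $\phi U_0$ has compact support and
$$\mathcal D(\phi U_0)=\pi\otimes g-S,\qquad S=-\phi'\,\partial_xU_0-\tfrac12\phi''U_0 .$$
The function $S$ is smooth, is supported in a fixed compact subset of $V_j$, and has $\|S\|_{C^4}\le C\|g\|_*$. It has the same integral as $\pi\otimes g$ against every solution of the heat equation on $\{t>-\varrho\}$.

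2. **Sweeping onto the valley walls.** Translate the bottom of the valley to the origin, so that it becomes $\{\alpha x^2<t<2\varrho\}$. In the coordinates $s=-\log t$ and $\xi=x/\sqrt t$,
$$\mathcal D=e^s(-\partial_s+\mathcal O),\qquad \mathcal O=\tfrac12\partial_\xi^2-\tfrac12\xi\partial_\xi,\qquad|\xi|<\alpha^{-1/2}.$$
Solve $U_s=\mathcal OU+e^{-s}S$ with zero boundary values and zero initial value at $t=2\varrho$. The forcing is smooth with compact support in the interior. Thus $U$ is bounded, is smooth up to the walls for $t>0$, and satisfies $\mathcal DU=-S$.

   For $u=e_z$, Green's formula on a horizontal slice gives
$$\frac d{dt}\int Uu\,dx=-\int Su\,dx-\tfrac12\big[U_xu\big]_{-\sqrt{t/\alpha}}^{\sqrt{t/\alpha}} .$$
The slice integral vanishes at the top and tends to zero at the bottom. Integrating in $t$, and using $dt=2\alpha|x|\,dx$ on each wall, gives
$$\iint Su=\int G(x)\,u(x,\alpha x^2)\,dx,\qquad G(x)=-\alpha x\,U_x(x,\alpha x^2). \tag{7}$$
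Note that $G=-\alpha\xi U_\xi$ on the walls, and that $G$ vanishes near $|x|=1/10$.

3. **Regularity at the bottom.** The Dirichlet operator $-\mathcal O$ is self-adjoint for the weight $e^{-\xi^2/2}$, with eigenvalues $0<\lambda_1<\lambda_2<\cdots$. On the whole line its spectrum is $\{0,\frac12,1,\dots\}$, so the min–max principle gives $\lambda_2\ge1/2$.

   The first eigenfunction $\Phi$ is even and positive in the interior. It extends to an entire solution of its differential equation. Put $\Psi(\xi)=\Phi(\xi)e^{-\xi^2/2}$. Then $\frac12\Psi''+\frac12(\xi\Psi)'=-\lambda_1\Psi$, so
$$u_*(x,t)=t^{-\lambda_1-1/2}\Psi(x/\sqrt t)$$
solves the heat equation on $\{t>0\}$. Since $dx\,dt=e^{-3s/2}d\xi\,ds$, Duhamel's formula gives
$$\langle U(s),\Phi\rangle=e^{-\lambda_1s}\iint Su_*$$
for all $s$ beyond the support of $S$.

   Suppose that $\iint Su_*=0$. The first mode is then absent, and Duhamel's formula yields $\|\mathcal OU(s)\|+\|\mathcal O^2U(s)\|\le Ce^{-s/2}\|S\|_{C^4}$. On the Dirichlet domain, $\|\varphi'\|_\infty\le C\|\mathcal O\varphi\|$. Therefore
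$$|U_\xi|+|\partial_sU_\xi|\le Ce^{-s/2}\|S\|_{C^4}.$$
On the walls, $e^{-s/2}=\sqrt\alpha\,|x|$ and $|ds/dx|=2/|x|$. Hence $|G(x)|/|x|+|G'(x)|\le C\|S\|_{C^4}$ for $x\ne0$, and $G$ is Lipschitz.

4. **Removing the first mode.** Return to the original coordinates and put $u_j(x,t)=u_*(x-x_j,t+\varrho)$. The preceding steps are linear. They transport any finite linear combination of sources to a Lipschitz function on valley $j$, provided that the combination annihilates $u_j$.

   The functions $u_1(0,\cdot)$ and $u_2(0,\cdot)$ are linearly independent on $(-\varrho/2,\varrho/2)$. Otherwise analyticity would give $\Psi(x_1y)=c'\Psi(x_2y)$ for all $y$. Since $\Psi(0)\ne0$, we would have $c'=1$, and Taylor coefficients would force $\Psi$ to be constant. This contradicts $\Psi(\alpha^{-1/2})=0$.

   As $\mathcal G$ contains arbitrarily narrow bumps, some $g_\circ\in\mathcal G$ satisfies $\int g_\circ\,u_1(0,\cdot)=1$ and $\int g_\circ\,u_2(0,\cdot)=0$. Put $L=\iint u_1\,d\pi\,g\,dt$, so that $|L|\le C\|g\|_*$. Send $\pi\otimes g-L\,\delta_0\otimes g_\circ$ to the first valley and $L\,\delta_0\otimes g_\circ$ to the second, where $\delta_0$ is the unit mass at zero. The sum of the resulting functions proves the first assertion.

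5. **An exact null function.** Choose a nonzero $g\in\mathcal G$ annihilating both $u_j(0,\cdot)$. Send $\delta_0\otimes g$ to each valley in turn. The resulting functions have disjoint supports, and they are nonzero because $\int g(t)e^{z^2t/2}dt\not\equiv0$. Their difference proves the second assertion. ∎

### B.2 A nearly invisible perturbation

Write $\mathsf n(w;x,V)$ for the $N(x,V)$ density.

**Lemma 5 (Multiscale cancellation).** *For $0<\varepsilon\le1/2$, there are a smooth function $\Gamma$ on $\mathbb R$ and a function $G$ on $[0,\infty)$, supported in $[0,1/\varepsilon]$, such that*

$$|\Gamma''|\le\kappa,\qquad|\Gamma|\le\frac1{4\varepsilon^2},\qquad G(0)=1,\qquad\|G\|_\infty+\|G\|_1+\operatorname{Lip}(G)\le C,$$

*and the signed mixture*

$$\Delta(w)=\int_0^\infty G(x)\,\mathsf n\Big(w;x,\frac3{4\varepsilon^2}+\Gamma(x)\Big)dx$$

*satisfies $\|\Delta\|_1\le Ce^{-c/\varepsilon^2}$.*

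*Proof.*

1. **The graph.** Choose $J\ge0$ with $2^{J+1}\le1/\varepsilon<2^{J+2}$, and put $\Gamma(x)=\sum_{j=0}^J4^j\gamma(2^{-j}x)$. The summands have disjoint supports, which gives both bounds on $\Gamma$. Also $\Gamma=0$ on $(-\infty,1]$.

2. **A filter in the variance coordinate.** Let $\psi$ be an even Gevrey function of order $3/2$, with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $k(w)=(2\pi)^{-1}\int\psi(\tau)e^{i\tau w}d\tau$. Integrating by parts $p$ times and optimizing over $p$ gives
$$|k(w)|\le C\exp\{2|\operatorname{Im}w|-c|w|^{2/3}\},\qquad w\in\mathbb C. \tag{8}$$
Put $k_\varepsilon(w)=k(w)e^{-\varepsilon^2w^2}$.

3. **Splitting the filter by scale.** Choose $\vartheta\in\mathcal G$ with values in $[0,1]$, equal to one on $[-\varrho/4,\varrho/4]$. Put $\vartheta_0=\vartheta$ and $\vartheta_j(t)=\vartheta(t)-\vartheta(4t)$ for $j\ge1$. Then $\sum_{j=0}^J\vartheta_j(t/4^j)=\vartheta(t/4^J)$. With $q=2^j$, define
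$$g_j(t)=q^2k_\varepsilon(q^2t)\,\vartheta_j(t).$$
For $j\ge1$, we have $|t|\ge\varrho/16$ on the support of $\vartheta_j$. Apply Cauchy's estimate on the circle of radius $q$ about $q^2t$. By (8) and $\varepsilon q\le1$,
$$\Big|\frac{d^p}{dt^p}k_\varepsilon(q^2t)\Big|\le C\,p!\,q^p\exp(Cq-cq^{4/3})$$
on that support. The same bound holds for $j=0$ after enlarging $C$. Since $\sum_p(16q)^pp!/(2p)!\le e^{16q}$, Leibniz's rule gives $\|g_j\|_*\le Cq^2\exp(Cq-cq^{4/3})$. Hence $\sum_j\|g_j\|_*\le C$, uniformly in $\varepsilon$.

4. **The perturbation.** Let $\pi_j$ be the image of $(1-x)\,dx$ on $[0,1]$ under $x\mapsto2^{-j}x$. Let $G_j$ be the function that Lemma 4 assigns to $(\pi_j,g_j)$. For $x\ge0$, define
$$G(x)=(1-x)_+-\sum_{j=0}^J2^{-j}G_j(2^{-j}x).$$
Step 3 gives the stated bounds on $G$. Apply Lemma 4 at the argument $2^jz$, change variables, and sum over $j$. This gives
$$\int_0^\infty G(x)\,e_z(x,\Gamma(x))\,dx=\Big\{\int_0^1(1-x)e^{zx}dx\Big\}\Big\{1-\int k_\varepsilon(t)\,\vartheta(t/4^J)\,e^{z^2t/2}dt\Big\}. \tag{9}$$

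5. **Low frequencies.** Put $b=\varrho/64\le1$. Let $z=i\xi$ with $s=\xi^2/2\le b/2$. The function $\varphi(t)=e^{-\varepsilon^2t^2-st}$ has $\varphi(0)=1$, and its Fourier transform has modulus $(\sqrt\pi/\varepsilon)e^{(s^2-\tau^2)/(4\varepsilon^2)}$. Fourier inversion gives
$$\Big|1-\int k\varphi\Big|\le\frac C\varepsilon\int_{|\tau|\ge1}e^{(s^2-\tau^2)/(4\varepsilon^2)}d\tau\le Ce^{-3/(16\varepsilon^2)} .$$
The cutoff $\vartheta(t/4^J)$ equals one for $|t|\le b/\varepsilon^2$. Outside that range, $\varphi(t)\le e^{-b^2/(2\varepsilon^2)}$, and $k$ is integrable. Thus (9) has modulus at most $Ce^{-c/\varepsilon^2}$ when $\xi^2\le b$.

6. **Conclusion.** The Fourier transform of $\Delta$ is $e^{-3\xi^2/(8\varepsilon^2)}$ times (9). All the variances lie in $[1/(2\varepsilon^2),1/\varepsilon^2]$, so this transform is also bounded by $Ce^{-\xi^2/(4\varepsilon^2)}$. Use step 5 for $\xi^2\le b$ and this second bound otherwise. Fourier inversion gives $\|\Delta\|_\infty\le Ce^{-c/\varepsilon^2}$.

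   The means lie in $[0,1/\varepsilon]$, so also $|\Delta(w)|\le Ce^{-\varepsilon^2w^2/4}$. Integrating the geometric mean of these two bounds proves the lemma, with a smaller $c$. ∎

## C Proofs of the main results

### Proof of Theorem 1

1. **Continuation.** Define $A(z)=\mathbb E[D\mu_1(X)K(z,X)]$ and $B(z)=\mathbb E[DK(z,X)]$. Dominated convergence and Morera's theorem show that both are continuous on $\Sigma$ and analytic inside. By Assumptions 1 and 2,
$$\mathbb E[DYe^{i\xi W}]=\chi(\xi)A(i\xi),\qquad\mathbb E[De^{i\xi W}]=\chi(\xi)B(i\xi).$$
Both $\chi$ and $B$ are nonzero near zero, so $A/B$ continues $H$. An analytic function with zero boundary values on a segment vanishes identically, by Schwarz reflection. The continuation is therefore unique and is determined by the observed law.

2. **Localization.** Let $z=\omega r$, so that $z^2/2=-ir^2$. Then $K(z,x)/K(z,0)=e^{F_r(x)}$, where
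$$F_r(x)=\omega r\{m(x)-m(0)\}-ir^2\{v(x)-v(0)\}+\rho_r(x)-\rho_r(0).$$
Separation and the remainder bounds give $\operatorname{Re}F_r(x)\le-cr\min(x,\delta)$ for large $r$. Fix any $\delta'\in(0,\delta]$ and put $I_r(g)=\int_0^{\delta'}ge^{F_r}$. Since $\mathbb E|Y|<\infty$, up to exponentially small errors,
$$\frac{B(z)}{K(z,0)}=I_r(f),\qquad\frac{A(z)-\mu_1(0)B(z)}{K(z,0)}=I_r(g_0),\qquad g_0=\{\mu_1-\mu_1(0)\}f .$$
The function $g_0$ is Lipschitz and vanishes at zero.

3. **The case $v'(0)\ne0$.** Choose $\delta'$ so that $v'$ has no zero on $[0,\delta']$. There $F_r'=-ir^2v'+O(r)$ and $F_r''=O(r^2)$. For Lipschitz $g$, it follows that $(g/F_r')'=O(r^{-2})$. Since $\int_0^{\delta'}|e^{F_r}|=O(1/r)$, integration by parts gives
$$I_r(g)=-g(0)/F_r'(0)+O(r^{-3}).$$
Thus $|I_r(f)|\ge cr^{-2}$ and $I_r(g_0)=O(r^{-3})$.

4. **The case $v'(0)=0$.** The bound $|g_0(x)|\le Cx$ gives $I_r(g_0)=O(r^{-2})$. Put $p=m'(0)$ and $q=v''(0)/2$. Substituting $x=y/r$ and using dominated convergence,
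$$rI_r(f)\to f(0)\,\Xi,\qquad\Xi=\int_0^\infty e^{\omega py-iqy^2}dy .$$
We show that $\Xi\ne0$. If $q=0$, then $\Xi=-1/(\omega p)$. Otherwise $p$ is real by nondegeneracy and positive by separation.

   For $q<0$, rotate the contour to $y=e^{i\pi/4}s$:
$$\Xi=e^{i\pi/4}\int_0^\infty e^{-\sqrt2ps+qs^2}ds\ne0 .$$
For $q>0$, rotate it to $y=e^{-i\pi/4}s$:
$$\operatorname{Re}(e^{i\pi/4}\Xi)=\int_0^\infty\cos(\sqrt2ps)\,e^{-qs^2}ds=\tfrac12\sqrt{\pi/q}\;e^{-p^2/(2q)}>0 .$$
In each rotation, both terms of the exponent have nonpositive real part on the connecting arc. At every point of a large arc, at least one has real part below $-c|y|$, so the arc integral tends to zero. Hence $|I_r(f)|\ge c/r$.

5. **Conclusion.** In both cases $B(\omega r)\ne0$ for large $r$, and $A(\omega r)/B(\omega r)=\mu_1(0)+O(1/r)$. Reflection and step 1 identify $\theta$.

   Under the moment condition, $A^\circ(z)=\mathbb E[DYe^{zW}]$ and $B^\circ(z)=\mathbb E[De^{zW}]$ are continuous on $\Sigma$ and analytic inside. The function $A^\circ B-AB^\circ$ vanishes on the positive imaginary axis, and hence on $\Sigma$. This proves the last assertion. ∎

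### Proof of Proposition 1

Let $\chi$ be the characteristic function of $\eta$. Let $\varphi(z)$ be the continuation of $\mathbb Ee^{zE}$ from the positive imaginary axis, and put

$$K(z,x)=e^{zm(x)+z^2v(x)/2}\,\varphi(s(x)z).$$

On $\Sigma$ we have $\operatorname{Re}z\le0$ and $\operatorname{Re}z^2\le0$. In both cases $m$ is increasing, so the first factor has modulus at most $e^{m(0)\operatorname{Re}z}$ for $x\ge0$. The formulas below show that $\varphi$ is continuous on $\Sigma$ and analytic inside. Since $s$ is bounded, $K$ has the required local bound.

*(a)* Thorin's representation [Bondesson, 1992] gives

$$\log\varphi(z)=-\int\log(1-z/u)\,\Pi(du),$$

where $\Pi$ is a measure on $\mathbb R\setminus\{0\}$ with $\int\log(1+1/|u|)\,\Pi(du)<\infty$. For real $u$ and $z\in\Sigma$, we have $|u-z|\ge\max(|u|,|z|)/\sqrt2$. This implies $|\log(1-z/u)|\le C\log(1+|z/u|)$, which gives continuity and analyticity. It also implies

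$$|z(\log\varphi)'(z)|+|z^2(\log\varphi)''(z)|\le C\int\min(1,|z/u|)\,\Pi(du)=o(|z|)$$

as $|z|\to\infty$, by dominated convergence. Since $\log s$ is bounded and is $C^2$ near zero, $\rho_r(x)=\log\varphi(s(x)\omega r)$ satisfies the remainder condition. Separation and nondegeneracy hold because $m$ is real and regularly increasing.

*(b)* Put $w=-iaz$, so that $0\le\arg w\le\pi/4$. In the logistic case, $\varphi=w/\sinh w$. In the Student case, $\varphi$ is a constant times $w^{p/2}\mathsf K_{p/2}(w)$, where $\mathsf K$ is the modified Bessel function. In both cases

$$\varphi=Cw^{j}e^{-w}\{1+O(1/|w|)\}$$

for some real $j$, uniformly in $|\arg w|\le\pi/3$. Cauchy's estimates allow this expansion to be differentiated on the ray. Assumption 2 therefore holds with $m+ias$ in place of $m$, and with $\rho_r-\rho_r(0)$ bounded and $\rho_r',\rho_r''$ bounded near zero. Separation follows from $\operatorname{Re}\{\omega(m+ias)\}=-(m+as)$.

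Reflection preserves the hypotheses of both cases. ∎

### Proof of Proposition 2

The population transforms $A^\circ,B^\circ$ are entire, and $|B^\circ|\le Cn^{16c_*^2}$ on $|z|\le4r_n$. Apply the two-constants theorem to this disc, slit along $\omega[r_n,2r_n]$. By scaling, the harmonic measure of the slit at zero is an absolute constant $\varpi>0$. Since $B^\circ(0)>0$,

$$\max_{r_n\le r\le2r_n}|B^\circ(\omega r)|\ge c\,n^{-16c_*^2/\varpi}.$$

On the circle $|z|=4r_n$, the variances of $\hat A(z)$ and $\hat B(z)$ are at most $Cn^{64c_*^2-1}$. By Cauchy's formula, both estimation errors are $O_P(n^{32c_*^2-1/2})$ uniformly on the slit.

Choose $c_*$ so that $(32+16/\varpi)c_*^2\le1/4$. Both errors at $\omega\hat r$ are then $O_P(n^{-1/4})$ times $|B^\circ(\omega\hat r)|$. Theorem 1 gives $A^\circ(\omega\hat r)/B^\circ(\omega\hat r)=\mu_1(0)+O(1/r_n)$ with probability tending to one, and the result follows. ∎

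### Proof of Proposition 3

Take $0<q<\min(\delta,\sigma)/2$ and $v(x)=3\sigma^2/4+q^2\gamma(x/q)$. Let $G$ be the exact null function in Lemma 4. With $\mu_0=1/2$, compare

$$\mu_1(x)=\tfrac12\qquad\text{and}\qquad\mu_1(x)=\tfrac12+cq\,G(x/q).$$

For small $c>0$, both laws lie in $\mathcal S\cap\mathcal H(\sigma)$. Their untreated cells agree. In each treated outcome cell, the Fourier transform of the difference of densities is a constant multiple of

$$e^{-3\sigma^2\xi^2/8}\int G(x)\,e_{iq\xi}(x,\gamma(x))\,dx=0 .\qquad∎$$

### Proof of Theorem 2

When $\sigma>h_0$, write $N=1+\log(n\sigma^\nu)>1$.

1. **Sampling error.** If $\Lambda^2h>1$, then $h_\dagger>1/(2\Lambda^3)$, and the zero estimate suffices because $|\theta|\le1/2$. Otherwise fix $P\in\mathcal H(\sigma)$. For $r\in[\Lambda^{-3},\Lambda]$,
$$\mathbb E_P\big|De^{\omega r(W-a_P)/h}\big|^2=\int_0^1e^{-2r\{m(x)-m(0)\}/h+2r^2v(x)/h^2}f(x)\,dx\le Ch\,e^{2\Lambda^2\sigma^2/h^2}.$$
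The same bound holds with the binary factor $Y$. Hence $\mathbb E_Pd_n(P)\le C\sqrt{h/n}\,e^{\Lambda^2\sigma^2/h^2}$.

2. **Upper bounds.** Apply Lemma 3 to $P$ and $\hat Q$. Since $\|\cdot\|_a$ increases with $a$,
$$h\,\mathsf e\le d_n(P)+d_n(\hat Q)\le2d_n(P)+\sqrt{h/n}.$$
Combining the two arms gives
$$\mathbb E_P|\hat\theta-\theta(P)|\le Ch^\beta\Big\{1+(1+\sigma/h)\,e^{\Lambda^2\sigma^2/h^2}(nh^\nu)^{-1/2}\Big\}.$$
If $\sigma\le h_0$, the expression in braces is bounded. If $\sigma>h_0$, then $h=2\Lambda\sigma/\sqrt N$ and $n\sigma^\nu=e^{N-1}$. The second term in braces is then at most $CN^{1/2+\nu/4}e^{-N/4}$, which is bounded. This proves the risk bound. Markov's inequality gives honesty of the stated interval.

3. **Two-point reduction.** We use Le Cam's argument, as in [S, Lemma 7]. Suppose that two laws have targets differing by $\vartheta$ and one-observation chi-squared divergence $\chi^2\le1/(100n)$. The total variation distance between their sample laws is at most $\frac12(e^{n\chi^2}-1)^{1/2}\le1/5$. Independent randomization does not change it.

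   Integrating the triangle inequality against the minimum of the two sample laws shows that every estimator has risk at least $2\vartheta/5$ under one of them. An honest interval contains both targets with probability at least $0.9+0.7-1$ under either law. Its expected length is therefore at least $3\vartheta/5$.

   In the remaining steps $X$ is uniform, $m(x)=x$, and $\mu_0=1/2$.

4. **The case $\sigma\le h_0$.** Take $v\equiv\sigma^2$. Compare $\mu_1=1/2$ with $\mu_1(x)=1/2+h_0^\beta(1-x_+/h_0)_+/10$. Even if $X$ were observed, the divergence would be $h_0^\nu/150=1/(150n)$. Step 3 applies with $\vartheta=h_0^\beta/10$.

5. **The case $\sigma>h_0$.** Take $\Gamma,G,\Delta$ from Lemma 5 with $\varepsilon=\varepsilon_0/\sqrt N$, where $\varepsilon_0\le1/2$ is chosen below. Put $h_1=\varepsilon\sigma=\varepsilon_0h_\dagger$. For $a\in[0,1]$, define $P_a$ by
$$v(x)=\tfrac34\sigma^2+h_1^2\,\Gamma(x/h_1),\qquad\mu_1(x)=\tfrac12+a\,c_0h_1^\beta\,G(x_+/h_1).$$
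Then $\sigma^2/2\le v\le\sigma^2$ and $|v''|\le\kappa$. We also have $|G(x)-G(x')|\le C\min(1,|x-x'|)\le C|x-x'|^\beta$. A small constant $c_0$ therefore puts every $P_a$ in $\mathcal H(\sigma)$, and $\theta(P_a)=ac_0h_1^\beta$.

   Put $p(w)=\frac12\int_0^1\mathsf n(w;x,v(x))\,dx$. On the treated arm, the perturbation is supported in $[0,\sigma]\subset[0,1]$. The two treated outcome cells thus have densities
$$\tfrac12p(w)\pm\tfrac12a\,c_0h_1^\beta\,\Delta(w/h_1).$$
The untreated cells do not depend on $a$. Since $|\Delta(w/h_1)|\le2\|G\|_\infty\,p(w)$, the divergence of the observed law of $P_a$ from that of $P_0$ satisfies
$$\chi^2=a^2c_0^2h_1^{2\beta}\int\frac{\Delta(w/h_1)^2}{p(w)}\,dw\le Ch_1^\nu\|\Delta\|_1\le C\sigma^\nu e^{-cN/\varepsilon_0^2}.$$
Using $n\sigma^\nu=e^{N-1}$ and $N>1$, we can fix $\varepsilon_0$ so small that
$$n\chi^2\le e^{-N}/100\qquad\text{for all }a\in[0,1]. \tag{10}$$
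Step 3 applies to $P_0$ and $P_1$ with $\vartheta=c_0\varepsilon_0^\beta h_\dagger^\beta$.

   In steps 4 and 5 the compared laws share $f$, $m$, and $v$. This proves the last assertion of the theorem. ∎

### Proof of Corollary 1

For fixed $\sigma>0$, we have $N\sim\log n$. By (10), the total variation distance between the sample laws of $P_a$ and $P_0$ tends to zero uniformly in $a$. Therefore

$$\int_0^1\Pr\nolimits_{P_a}\{\theta(P_a)\in I_n\}\,da\le\frac{\mathbb E_{P_0}\operatorname{length}(I_n)}{c_0h_1^\beta}+o(1).$$

The right side tends to zero because $h_1$ has order $(\log n)^{-1/2}$. ∎

## References

[S] Manuscript on minimax estimation and honest inference for a latent-cutoff treatment effect under independent Gaussian measurement error of known scale. The copy consulted shows neither title nor authors.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

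Battistin, E., Brugiavini, A., Rettore, E. and Weber, G. (2009). The retirement consumption puzzle: evidence from a regression discontinuity approach. *American Economic Review* 99.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Bound, J., Brown, C. and Mathiowetz, N. (2001). Measurement error in survey data. *Handbook of Econometrics* 5.

Breiman, L. (1967). First exit times from a square root boundary. *Proceedings of the Fifth Berkeley Symposium* 2.

Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability* 13.

Davezies, L. and Le Barbanchon, T. (2017). Regression discontinuity design with continuous measurement error in the running variable. *Journal of Econometrics* 200.

Dong, Y. and Kolesár, M. (2023). When can we ignore measurement error in the running variable? arXiv:2111.07388.

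Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Laroche, B., Martin, P. and Rouchon, P. (2000). Motion planning for the heat equation. *International Journal of Robust and Nonlinear Control* 10.

Le, D., Bariletto, N., Rinaldo, A. and Ho, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics* 16.

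Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

Pei, Z. and Shen, Y. (2017). The devil is in the tails: regression discontinuity design with measurement error in the assignment variable. *Advances in Econometrics* 38.

Ritov, Y. (2024). A mixture of a normal distribution with random mean and variance: examples of inconsistency of maximum likelihood estimates. arXiv:2408.09195.

Root, D. H. (1969). The existence of certain stopping times on Brownian motion. *Annals of Mathematical Statistics* 40.

Yanagi, T. (2015). Regression discontinuity designs with nonclassical measurement error. Hitotsubashi University Discussion Paper 2015-09.
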